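# A Short Proof of Multiple Robustness and Efficiency in Causal Meta-Mediation Analysis with Survival Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal meta-mediation analysis combines a mediator law from one site, a survival law from another and the covariate law of a target population. Beclin and Vo (2026) showed that one-step and targeted maximum likelihood estimators of the resulting parameter are multiply robust, asymptotically normal and efficient. We give a short, self-contained proof of these results. The estimating function is written as a bilinear form in weights and regressions, and one summation by parts yields both its exact bias and the pathwise derivative of the parameter. No nuisance function is differentiated, and all robustness regimes are read off the same formula. The argument covers discrete and continuous covariates and mediators and does not require bounded weights, except where the original rate conditions use them.

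## 1 Introduction

Multicenter studies make it possible to learn the different parts of a causal mechanism from different data sources. For a single source, the semiparametric theory of natural direct and indirect effects was developed by Tchetgen Tchetgen and Shpitser (2012). Beclin et al. (2026) considered several sources with missing mediators and outcomes, and Martin et al. (2026) studied the transport of total effects on survival. Recently, Beclin and Vo (2026), henceforth BV, proposed federated One-Step (OS) and targeted maximum likelihood (TMLE) estimators of transported indirect effects under right censoring. Their main result consists of multiple robustness, asymptotic efficiency and a rate condition for the remainder (their Propositions 1 and 2 and Corollary 1). Its proof has four separate calculations: a product-rule derivation of the efficient influence function (EIF), a two-case analysis of the bias, a factorization of the remainder through product-difference identities, and an expansion of a ratio of eight nuisance functions.

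General theory shortens part of this work. Sequential regressions and their robustness are well understood (Bang and Robins, 2005; Luedtke et al., 2017; Rotnitzky et al., 2017), and bilinear doubly robust functionals appear in Robins et al. (2008) and Tang et al. (2020). Closest to our argument is the mixed-bias identity of Chernozhukov et al. (2026, Lemma 1). Identity (5) below is its counterpart in the present model, and we claim no novelty for its form. However, their theory assumes square-integrable Riesz representers, and their inference result adds boundedness and sample splitting. Efficiency also calls for a further argument. The usual ones differentiate the nuisance functions along submodels (Balkus et al., 2026) or verify that the second-order remainder has derivative zero (Kennedy et al., 2023).

In this paper, we derive the whole of BV's result from one elementary lemma, which we prove from the definitions of the nuisance functions. Efficiency follows by applying the lemma under two nearby laws with the weights held fixed. This is a finite-difference version of the classical device of differentiating a moment condition (Newey, 1994), and it needs only the continuity of regressions with values in $[0,1]$. No representation theorem, nuisance derivative or second-order analysis along submodels is involved. The rate condition follows from Lipschitz continuity on a compact box. Apart from the classical limit theorems, the only outside result used is the asymptotic equicontinuity of Donsker classes.

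## 2 The transported mediation parameter

We observe $n$ independent copies of $O=(S,L,A,R,M,\tilde T,\delta)$. Here $S\in\{0,\ldots,K\}$ is the site, $L$ the baseline covariates, $A$ the treatment, $M$ the mediator, $\tilde T$ the discrete follow-up time and $\delta$ the event indicator. When the mediator is missing, $R=1$ and $M$ is recorded as a special symbol, so that $M$ determines $R$. The target population $S=0$ contributes only $L$, and we put $R=1$ there. Let $P_0=\mathbb P(S=0)$, and let $n_0$ be the number of target observations.

Fix treatment levels $a,a^*$, an outcome site $k\ge1$, a mediator site $p\ge1$ and a horizon $\nu$. Let $t_1<\cdots<t_h$ be all the time points not exceeding $\nu$. We abbreviate $\{A=a,S=k,R=0\}$ to $(a,k,R=0)$. The event and censoring hazards are

$$
\begin{aligned}
\lambda_d&=\mathbb P(\tilde T=t_d,\delta=1\mid \tilde T\ge t_d,\,a,k,R=0,L,M),\\
g_d&=\mathbb P(\tilde T=t_d,\delta=0\mid \{\tilde T>t_d\}\cup\{\tilde T=t_d,\delta=0\},\,a,k,R=0,L,M).
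\end{aligned}
$$

Where a risk set has conditional probability zero, the hazard is given any fixed value in $[0,1)$. Put $Q=\prod_{d=1}^h(1-\lambda_d)$, which is $S_k^a(\nu)$ in BV, and $G_d=\prod_{i\le d}(1-g_i)$, with $G_0=1$. The parameter $\theta=\theta_{k,p}^{a,a^*}(\nu)$ is defined by

$$
b(L)=\mathbb E(Q\mid L,a^*,p,R=0),\qquad \theta=\mathbb E\{b(L)\mid S=0\}. \tag{1}
$$

BV interpret $\theta_{k,p}^{a,1}-\theta_{k,p}^{a,0}$ as a natural indirect effect in the target population. Their estimation results, and ours, concern the observed-data functional (1) and do not depend on that interpretation.

The remaining nuisance functions are

$$
\begin{gathered}
U_s=\mathbb P(S=s\mid L),\qquad \pi_s^a=\mathbb P(A=a\mid L,s),\qquad \rho_s^a=\mathbb P(R=0\mid L,a,s),\\
V_s=\mathbb P(S=s\mid L,M,R=0),\qquad \tau_s^a=\mathbb P(A=a\mid L,M,R=0,s).
\end{gathered}
$$

They enter through the weights

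$$
W=\frac{U_0}{U_p\,\pi_p^{a^*}\rho_p^{a^*}},\qquad \Omega=W\,\frac{\tau_p^{a^*}V_p}{\tau_k^aV_k}. \tag{2}
$$

**Assumption 1 (Positivity).** *We have $P_0>0$ and $U_p\pi_p^{a^*}\rho_p^{a^*}>0$ almost surely. Moreover, $\tau_k^aV_k>0$ and $G_{h-1}>0$ almost surely on $\{R=0\}$.*

This assumption says only that the denominators we use are nonzero. It follows from BV's assumptions and is in force throughout.

We write $\mathbb Pf$ for the expectation of $f(O)$ with estimated functions held fixed, and $\mathbb P_nf$ for the sample mean. The norm $\|\cdot\|_2$ is that of $L_2(\mathbb P)$, restricted to $\{R=0\}$ for functions of $(L,M)$.

## 3 Efficient estimation strategies

### 3.1 The estimating function as a bilinear form

Let $\eta=(\lambda,g,b,W,\Omega)$ and $\mathcal G_d=\prod_{i=d+1}^h(1-\lambda_i)/G_{d-1}$. The estimators are built on the function $\varphi$ given by

$$
\begin{aligned}
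P_0\,\varphi(\eta,\theta)={}&I(S=0)(b-\theta)+I(a^*,p,R=0)\,W\,(Q-b)\\
&-I(a,k,R=0)\,\Omega\sum_{d=1}^h I(\tilde T\ge t_d)\,\mathcal G_d\,\{I(\tilde T=t_d,\delta=1)-\lambda_d\}.
\end{aligned}\tag{3}
$$

For a candidate value $\tilde\eta$, define the remainder $\mathcal R(\tilde\eta)=\mathbb P\varphi(\tilde\eta,\theta)$. This is BV's second-order remainder, because $\theta'-\theta=-\mathbb P\varphi(\tilde\eta,\theta')+\mathcal R(\tilde\eta)$ for every $\theta'$.

We regard the target site, the mediator site and the $h$ time points as successive stages. Stage $j$ has covariates $X_j$, an indicator $Y_j$ of entering it, an indicator $Z_j\le Y_j$ of passing it without an event, a regression $q_j$ and a weight $w_j$.

| Stage $j$ | $X_j$ | $Y_j$ | $Z_j$ | $q_j$ | $w_j$ |
|---|---|---|---|---|---|
| $-1$ | constant | $I(S=0)$ | $Y_{-1}$ | $\theta$ | $1$ |
| $0$ | $L$ | $I(a^*,p,R=0)$ | $Y_0$ | $b$ | $W$ |
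| $d=1,\ldots,h$ | $(L,M)$ | $I(a,k,R=0,\tilde T\ge t_d)$ | $Y_d\{1-I(\tilde T=t_d,\delta=1)\}$ | $\prod_{i=d}^h(1-\lambda_i)$ | $\Omega/G_{d-1}$ |

Set $q_{h+1}=1$. For sequences $u_j=u_j(X_j)$ and $v_j=v_j(X_j)$, with $v_{h+1}$ a constant, define the bilinear form

$$
\psi(u,v)=\sum_{j=-1}^h u_j\,(Z_jv_{j+1}-Y_jv_j). \tag{4}
$$

Since $Z_dq_{d+1}-Y_dq_d=-Y_dq_{d+1}\{I(\tilde T=t_d,\delta=1)-\lambda_d\}$, formula (3) reads $P_0\varphi(\eta,\theta)=\psi(w,q)$. Likewise $P_0\varphi(\tilde\eta,\theta)=\psi(\tilde w,\tilde q)$, where $\tilde w$ and $\tilde q$ are computed from $\tilde\eta$ by the table, with $\tilde q_{-1}=\theta$.

To ensure that expectations exist, we call $\tilde\eta$ *admissible* if $\tilde\lambda_d\in[0,1]$, $\tilde g_d\in[0,1)$, and $\tilde b$, $Y_0\tilde W\tilde b$ and all $Y_j\tilde w_j$ are integrable.

**Lemma 1 (Bilinear identities).** *Each $Y_jw_j$ is integrable, and:*

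*(a) $\mathbb P\psi(u,q)=0$ whenever each $Y_ju_j$ is integrable;*

*(b) $\mathbb P\psi(w,v)=P_0(\theta-v_{-1})$ whenever $v_0$ is integrable, $v_1,\ldots,v_h$ are bounded and $v_{h+1}=1$.*

*Consequently, for admissible $\tilde\eta$,*

$$
P_0\,\mathcal R(\tilde\eta)=\mathbb P\psi(\tilde w-w,\tilde q)=\mathbb P\psi(\tilde w-w,\tilde q-q). \tag{5}
$$

The lemma is proved in Appendix A. In Appendix B we deduce that $\varphi(\eta,\theta)$, when square integrable, is the EIF of $\theta$ in the nonparametric model.

### 3.2 Data-adaptive estimators and their properties

Only the fitted nuisance functions matter below, so the results hold for federated and centralized fitting alike.

**One-Step Estimator.** This estimator adds the sample means of the last two terms of $\varphi$ to the plug-in value $n_0^{-1}\sum_{i:S_i=0}\hat b(L_i)$, with $P_0$ estimated by $n_0/n$. Equivalently, it solves $\mathbb P_n\varphi(\hat\eta,\hat\theta)=0$.

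**TMLE Estimator.** Here $\hat\eta$ denotes the fit after targeting, as in BV's proof. For $d=h,\ldots,1$, the hazard $\hat\lambda_d$ receives a logistic update with covariate $\hat w_d\hat q_{d+1}$ among subjects with $Y_d=1$. Then $\hat b$ receives a logistic update with outcome $\hat Q$ and covariate $\hat W$ among those with $Y_0=1$. Each score equation sets the sample mean of one term of (4) to zero, and later updates leave that term unchanged. The plug-in value $\hat\theta$ does the same for the term $j=-1$. Hence $\mathbb P_n\varphi(\hat\eta,\hat\theta)=0$ again.

As $\varphi$ is affine in $\theta$, both estimators satisfy

$$
\frac{n_0}{nP_0}\,(\hat\theta-\theta)=\mathbb P_n\varphi(\hat\eta,\theta),\qquad \frac{n_0}{nP_0}\xrightarrow{\mathbb P}1. \tag{6}
$$

The proofs are unchanged if the estimating equation is solved up to $o_{\mathbb P}(1)$ in Proposition 1, or up to $o_{\mathbb P}(n^{-1/2})$ in Proposition 2.

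BV do not specify a mode of convergence for their probability limits. We use the property on which their appeal to the law of large numbers rests: $\hat\eta$ *has limit* $\tilde\eta$ if $\tilde\eta$ is admissible and

$$
\mathbb P_n\{\varphi(\hat\eta,\theta)-\varphi(\tilde\eta,\theta)\}=o_{\mathbb P}(1). \tag{7}
$$

Remark C.1 verifies (7) under the usual modes of convergence and shows that some such condition is needed.

**Proposition 1 (Multiple robustness).** *Let $\hat\theta$ be the OS or TMLE estimator, and let $\hat\eta$ have limit $\tilde\eta$. Then $\hat\theta\to\theta$ in probability in each of the following cases:*

*(i) $\tilde\lambda=\lambda$, together with $\tilde b=b$ or $\tilde W=W$;*

*(ii) $\tilde g=g$ and $\tilde\Omega=\Omega$, together with $\tilde W=W$ or $\tilde b=\mathbb E(\tilde Q\mid L,a^*,p,R=0)$.*

**Proposition 2 (Asymptotic properties).** *Let $\hat\theta$ be the OS or TMLE estimator, and let $\|\hat\eta-\tilde\eta\|=o_{\mathbb P}(1)$ for some norm. Assume that:*

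*(i) Assumption 1 holds;*

*(ii) $\mathcal R(\hat\eta)=o_{\mathbb P}(n^{-1/2})$;*

*(iii) for some $r>0$ the class $\{\varphi(\eta',\theta):\|\eta'-\tilde\eta\|<r\}$ is Donsker, and $\mathbb P\{\varphi(\eta',\theta)-\varphi(\tilde\eta,\theta)\}^2\to0$ as $\eta'\to\tilde\eta$.*

*Then*

$$
\hat\theta-\theta=\mathbb P_n\varphi(\tilde\eta,\theta)+o_{\mathbb P}(n^{-1/2}),\qquad \sqrt n(\hat\theta-\theta)\xrightarrow{D}N\bigl(0,\operatorname{Var}\varphi(\tilde\eta,\theta)\bigr).
$$

*When $\tilde\eta=\eta$, this variance is the efficiency bound for $\theta$ in the nonparametric model.*

Condition (iii) is weaker than BV's, which also lets $\theta$ vary. The expansion for the indirect effect follows by subtracting those for $a^*=1$ and $a^*=0$.

*Remark 3.1.* BV state the expansion with $\varphi(\eta,\theta)$, leaving $\tilde\eta=\eta$ implicit. By Proposition 2, their form holds exactly when $\varphi(\tilde\eta,\theta)=\varphi(\eta,\theta)$ almost surely, and (i)–(iii) alone do not ensure this. For example, take finitely supported data and the OS estimator with $\hat\eta=\tilde\eta$ equal to $\eta$ except that $\tilde b=b+c$, $c\ne0$. Then (iii) holds and $\mathcal R(\hat\eta)=0$ by (5), but the two influence functions differ by $c(Y_{-1}-Y_0W)/P_0$.

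Identity (5) also makes condition (ii) explicit. If $\hat\eta$ is admissible and $|\hat\Omega\hat{\mathcal G}_d|\le B$ for all $d$, it gives the product bound of BV's appendix:

$$
\begin{aligned}
P_0|\mathcal R(\hat\eta)|\le{}&\|\hat W-W\|_2\bigl(\|\hat b-b\|_2+\|\hat Q-Q\|_2\bigr)+\|\hat\Omega-\Omega\|_2\|\hat Q-Q\|_2\\
&+B\sum_{d=1}^h\|\hat G_{d-1}-G_{d-1}\|_2\|\hat\lambda_d-\lambda_d\|_2.
\end{aligned}\tag{8}
$$

When the weights are estimated factor by factor, rates for the factors suffice.

**Corollary 1.** *Fix $c\in(0,1)$. Let $\hat W$ and $\hat\Omega$ be obtained from (2) using estimators of $U,V,\pi,\tau,\rho$ with values in $[c,1]$, and let $\hat g_d\in[0,1-c]$ and $\hat\lambda_d\in[0,1]$. If the estimators of $U,V,\pi,\tau,\rho,g,\lambda$ and $b$ all have $L_2$ error $o_{\mathbb P}(n^{-1/4})$, then $\mathcal R(\hat\eta)=o_{\mathbb P}(n^{-1/2})$.*

BV's truncated estimators lie in these ranges. Their strong positivity assumption need not be imposed separately, since the bounds we need on the true functions follow from the hypotheses.

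## 4 Conclusion

In this paper, we obtained the large-sample theory of BV's estimators from two properties of a bilinear form. At the true regressions its mean does not depend on the weights, and at the true weights it depends on the regressions only through the proposed value of $\theta$. Used under one law, these properties give the remainder. Used under two nearby laws, they give the EIF.

Two limitations are shared with the original result. The time grid is fixed and finite. Efficiency refers to the nonparametric model, and a model that imposes equal mechanisms across source sites may have a smaller bound.

## Appendix A. Bilinear identities

*Proof of Lemma 1.* The definitions of the hazards say that

$$
\mathbb E(Z_d\mid L,M)=(1-\lambda_d)\,\mathbb E(Y_d\mid L,M),\qquad
\mathbb E(Y_{d+1}\mid L,M)=(1-g_d)\,\mathbb E(Z_d\mid L,M), \tag{9}
$$

for $d\le h$ and $d<h$, respectively. We claim that

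$$
\mathbb E(Z_jq_{j+1}\mid X_j)=\mathbb E(Y_jq_j\mid X_j),\qquad -1\le j\le h, \tag{10}
$$

$$
\mathbb E(Z_{j-1}w_{j-1}\mid X_j)=\mathbb E(Y_jw_j\mid X_j),\qquad 0\le j\le h. \tag{11}
$$

For $j=-1,0$, equation (10) is definition (1). For $j\ge1$, it is the first part of (9) multiplied by $q_{j+1}$.

For $j=0$, equation (11) reads $U_0=U_p\pi_p^{a^*}\rho_p^{a^*}W$. For $j=1$, it reads $\tau_p^{a^*}V_pW=\tau_k^aV_k\Omega$ on $\{R=0\}$, and both sides vanish elsewhere. These are the definitions (2). For $j\ge2$, it is the second part of (9), with $d=j-1$, multiplied by $w_j$.

All variables in (11) are nonnegative, and $Z_{j-1}\le Y_{j-1}$. Thus $\mathbb P(Y_jw_j)\le\mathbb P(Y_{j-1}w_{j-1})\le\cdots\le P_0$, which proves integrability.

Part (a) follows from (10) by conditioning the $j$th term of (4) on $X_j$.

For (b), sum by parts:

$$
\psi(w,v)=-Y_{-1}v_{-1}+\sum_{j=0}^h v_j\,(Z_{j-1}w_{j-1}-Y_jw_j)+Z_hw_h.
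$$

The terms of the middle sum are integrable; for $j=0$, use $\mathbb P(Y_0W|v_0|)=\mathbb P(Z_{-1}|v_0|)$, a consequence of (11). By (11) they have mean zero. Hence $\mathbb P\psi(w,v)=\mathbb P(Z_hw_h)-P_0v_{-1}$. Taking $v=q$ and using (a) shows that $\mathbb P(Z_hw_h)=P_0\theta$, which proves (b).

Finally, $P_0\mathcal R(\tilde\eta)=\mathbb P\psi(\tilde w,\tilde q)$. Subtracting $\mathbb P\psi(w,\tilde q)$, which is zero by (b), gives the first equality in (5). Subtracting $\mathbb P\psi(\tilde w-w,q)$, which is zero by (a), gives the second. $\square$

## Appendix B. Influence function

Let $s(O)$ be bounded with mean zero, and put $d\mathbb P_\varepsilon=(1+\varepsilon s)\,d\mathbb P$ for $|\varepsilon|\,\|s\|_\infty\le1/2$. This law has the same null sets as $\mathbb P$. It therefore satisfies Assumption 1, with the same conventions on null risk sets. Let $q^\varepsilon$ be its regression sequence and $\theta_\varepsilon=q^\varepsilon_{-1}$ its parameter.

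Apply Lemma 1(a) under $\mathbb P_\varepsilon$ with $u=w$, and Lemma 1(b) under $\mathbb P$ with $v=q^\varepsilon$. This gives the exact identity

$$
0=\mathbb P_\varepsilon\psi(w,q^\varepsilon)=P_0(\theta-\theta_\varepsilon)+\varepsilon\,\mathbb P\{s\,\psi(w,q^\varepsilon)\}. \tag{12}
$$

A conditional mean under $\mathbb P_\varepsilon$ equals $\mathbb E\{(1+\varepsilon s)f\mid\cdot\}/\mathbb E(1+\varepsilon s\mid\cdot)$. It differs from $\mathbb E(f\mid\cdot)$ by $O(\varepsilon)$, uniformly over $f$ with values in $[0,1]$. Applying this to the event hazards, then to $b$ and then to $\theta$ shows that $q^\varepsilon\to q$ uniformly. Since each $Y_jw_j$ is integrable, $\psi(w,q^\varepsilon)\to\psi(w,q)$ in $L_1(\mathbb P)$, and (12) yields

$$
\lim_{\varepsilon\to0}\frac{\theta_\varepsilon-\theta}{\varepsilon}=\mathbb P\{s\,\varphi(\eta,\theta)\}.
$$

Also $\mathbb P\varphi(\eta,\theta)=0$ by Lemma 1(a). The scores $s$ are dense in the mean-zero subspace of $L_2(\mathbb P)$, which is the tangent space of the nonparametric model. When square integrable, $\varphi(\eta,\theta)$ is thus a gradient lying in the tangent space. By definition it is the EIF, and its variance is the efficiency bound (van der Vaart, 1998, Section 25.3). $\square$

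## Appendix C. Multiple robustness

*Proof of Proposition 1.* By (6), (7) and the law of large numbers, $\hat\theta-\theta\to\mathcal R(\tilde\eta)$ in probability. By (9),

$$
\mathbb E(Z_d\tilde q_{d+1}-Y_d\tilde q_d\mid L,M)=\mathbb E(Y_d\mid L,M)\,\tilde q_{d+1}(\tilde\lambda_d-\lambda_d). \tag{13}
$$

The first equality in (5) therefore becomes

$$
P_0\mathcal R(\tilde\eta)=\mathbb P\{Y_0(\tilde W-W)(\tilde Q-\tilde b)\}+\sum_{d=1}^h\mathbb P\{Y_d\,\tilde q_{d+1}(\tilde w_d-w_d)(\tilde\lambda_d-\lambda_d)\}.
$$

The sum vanishes if $\tilde\lambda=\lambda$, and also if $(\tilde g,\tilde\Omega)=(g,\Omega)$. The first term vanishes if $\tilde W=W$, and also if $\tilde b=\mathbb E(\tilde Q\mid L,Y_0=1)$. When $\tilde\lambda=\lambda$, the last condition is $\tilde b=b$. This covers (i) and (ii). $\square$

*Remark C.1.* Condition (7) holds for admissible $\tilde\eta$ in each of the following situations.

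1. We have $\Delta_n=\sup|\hat\eta-\tilde\eta|=o_{\mathbb P}(1)$, and $\tilde g$ is bounded away from one. For small $\Delta_n$, (3) bounds $|\varphi(\hat\eta,\theta)-\varphi(\tilde\eta,\theta)|$ by a constant times $\Delta_n(1+|\tilde b|+Y_0|\tilde W|+Y_1|\tilde\Omega|)$, and the last factor is integrable.
2. We have $\mathbb P|\varphi(\hat\eta,\theta)-\varphi(\tilde\eta,\theta)|=o_{\mathbb P}(1)$, and $\varphi(\hat\eta,\theta)$ lies in a fixed Glivenko–Cantelli class. Replacing $\mathbb P_n$ by $\mathbb P$ in (7) then costs $o_{\mathbb P}(1)$.
3. The same $L_1$ convergence holds for each of finitely many cross-fitted estimates. Then (7) follows from Markov's inequality, conditionally on each training sample.

Convergence in $L_2(\mathbb P)$ alone would not suffice. If $L$ is continuous, let $\hat\eta=\eta$ except that $\hat b=1$ at the observed target covariates. Then $\hat\eta=\eta$ almost everywhere, yet the OS estimator tends to $1$ whatever the value of $\theta$.

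## Appendix D. Asymptotic properties and remainder term

*Proof of Proposition 2.* We use Lemma 19.24 of van der Vaart (1998): if $\hat f$ lies in a fixed Donsker class with probability tending to one, $f\in L_2(\mathbb P)$ and $\mathbb P(\hat f-f)^2=o_{\mathbb P}(1)$, then $(\mathbb P_n-\mathbb P)(\hat f-f)=o_{\mathbb P}(n^{-1/2})$.

By (iii), this applies to $\hat f=\varphi(\hat\eta,\theta)$ and $f=\varphi(\tilde\eta,\theta)$; the latter is square integrable because it belongs to a Donsker class. Moreover, $\mathcal R(\hat\eta)=\mathbb P\hat f\to\mathbb Pf$ in probability, so (ii) forces $\mathbb Pf=0$. Hence

$$
\mathbb P_n\hat f=\mathbb P_nf+(\mathbb P_n-\mathbb P)(\hat f-f)+\mathcal R(\hat\eta)=\mathbb P_nf+o_{\mathbb P}(n^{-1/2}).
$$

Now (6), the central limit theorem and Slutsky's lemma give the expansion and the normal limit. The statement about efficiency was proved in Appendix B. $\square$

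*Proof of (8).* Use the second equality in (5), with $v=\hat q-q$. Stage $0$ contributes $\mathbb P\{Y_0(\hat W-W)(v_1-v_0)\}$. For $d\ge1$, write

$$
\hat w_d-w_d=u_d+\hat\Omega\,(1/\hat G_{d-1}-1/G_{d-1}),\qquad u_d=(\hat\Omega-\Omega)/G_{d-1}.
$$

By (9), $\mathbb E(Y_d\mid L,M)\le G_{d-1}\mathbb E(Y_1\mid L,M)$, so $Y_du_d$ is integrable. Also by (9), $u$ satisfies (11) for $j\ge2$. Since $v_{h+1}=0$, summation by parts reduces the total contribution of $u$ to $-\mathbb P\{Y_1(\hat\Omega-\Omega)v_1\}$. By (10) and (13), the other part contributes

$$
\sum_{d=1}^h\mathbb P\Bigl\{\frac{\mathbb E(Y_d\mid L,M)}{G_{d-1}}\,\hat\Omega\hat{\mathcal G}_d\,(G_{d-1}-\hat G_{d-1})(\hat\lambda_d-\lambda_d)\Bigr\}.
$$

The fraction is at most one, $v_0=\hat b-b$ and $v_1=\hat Q-Q$. The Cauchy–Schwarz inequality gives (8). $\square$

*Proof of Corollary 1.* Let $e_n=o_{\mathbb P}(n^{-1/4})$ be the largest of the $L_2$ errors in the statement. On the event $e_n<\infty$, the fit $\hat\eta$ is admissible.

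The estimators of $(U,V,\pi,\tau,\rho,g,\lambda)$ take values in a fixed compact box. The true functions are their $L_2$ limits, so they lie in the same box almost surely on $\{R=0\}$. On this box, $w_0,\ldots,w_h$ and $q_1,\ldots,q_h$ are rational functions with nonvanishing denominators, and hence are Lipschitz. Together with $q_0=b$, this shows that every $\|\hat w_j-w_j\|_2$ and $\|\hat q_j-q_j\|_2$ is at most a constant times $e_n$. By (5) and the Cauchy–Schwarz inequality,

$$
P_0|\mathcal R(\hat\eta)|\le\sum_{j=0}^h\|\hat w_j-w_j\|_2\bigl(\|\hat q_{j+1}-q_{j+1}\|_2+\|\hat q_j-q_j\|_2\bigr)=O(e_n^2)=o_{\mathbb P}(n^{-1/2}).\qquad\square
$$
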